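# The lifetime of active set cycling in $L_2$Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehrlinger and Ishwaran (2012) described small-step $L_2$Boosting as cycling through its active variables until a new one enters. We determine how far this description holds. We assume that the design is fixed, the response has a density, and least angle regression (LAR) admits its variables one at a time. As the learning parameter $\nu$ tends to zero, we find the limit law of the first step at which cycling fails. If the first two variables have signed correlation $R>0$, they alternate until the third enters with limiting probability $(c_3/c_2)^{2R/(1+R)}$, where $c_2>c_3$ are LAR knots. If $R\le0$, the probability is one. Unbroken cycling can last through later stages only while the active variables are exactly equicorrelated. For a positive common correlation, the times at which pairs stop alternating converge jointly to the merger times of an additive coalescent with immigration. For two positively correlated variables, the cycle is replaced by Thue–Morse patterns whose period doubles at the points of a Poisson process. Finally, if no two columns agree up to sign and $\nu\le(3-\sqrt5)/2$, every descent after the first has at most two steps. This threshold is sharp.

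## 1. Introduction

Consider linear regression with response $\mathbf y\in\mathbb R^n$ and design $\mathbf X=[\mathbf X_1,\dots,\mathbf X_p]$. The response and the columns are centered, the columns have unit length, and $R_{j,k}=\mathbf X_j^T\mathbf X_k$. $L_2$Boosting is the gradient boosting algorithm of Friedman (2001) for squared error, with the columns as base learners. It starts from $\mathbf F_0=\mathbf 0$. Step $m$ computes the gradient-correlations $\rho_j=\mathbf X_j^T(\mathbf y-\mathbf F_{m-1})$ and sets
$$
k_m=\arg\max_{1\le j\le p}|\rho_j|,\qquad \mathbf F_m=\mathbf F_{m-1}+\nu\rho_{k_m}\mathbf X_{k_m},
$$
where $0<\nu<1$. The *active set* consists of the variables selected so far. A *descent* is a maximal run of steps selecting one variable, and $L_1,L_2,\dots$ are the descent lengths.

Most theory for this algorithm concerns its fitted values. Efron et al. (2004) and Hastie et al. (2007) related infinitesimal stagewise fitting to LAR and the lasso. Bühlmann (2006) proved consistency, and Freund, Grigas and Mazumder (2017) gave computational guarantees.

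Ehrlinger and Ishwaran (2012), hereafter EI, studied the sequence $(k_m)$ itself. They found a formula for each descent length and used it to compute the path one descent at a time. They also argued that, for small $\nu$, the first two variables alternate until a third enters. Their Theorems 5 and 6 concern a fixed number of steps after the first descent. Their Theorems 7–9 assume that alternation persists, and recover the LAR path from this assumption. They report a similar analysis by Ehrlinger (2011) for larger active sets visited in a fixed cyclic order, but observe that the actual order is often irregular. A stage of the path lasts on the order of $1/\nu$ steps, so these results leave open whether a cycle survives a whole stage.

Irregular selection is known for other greedy methods. Davis, Mallat and Avellaneda (1997) found chaotic behavior in matching pursuit. Rudin, Daubechies and Schapire (2004) studied cycles of AdaBoost, and Wang (2026) showed that AdaBoost need not cycle. Those results concern long runs with full steps. We study the ordinary regularization path with small steps.

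The closest results concern the greedy duel of Cooper and Dutle (2013), which corresponds to two variables whose correlation tends to one. They proved that the duel started from a tie converges to the Thue–Morse sequence, and Shallit (2026) found the exact length of the agreement. Khovanova and Madhavarapu (2026) showed that a false start leads, in the termwise limit, to a repeated Thue–Morse block. These results are deterministic and involve two players. We know of no earlier limit law for the order of selection.

### 1.1. Outline and contributions

Section 2 gives the limit law of the first failure of cycling (Theorem 1). It shows that the persistence assumption of EI fails with positive limiting probability whenever the first two variables have positive signed correlation. Section 3 describes how a cycle through any fixed number of positively equicorrelated variables breaks down (Theorem 2). Section 4 identifies the patterns that replace two-cycling (Theorem 3) and bounds from below the number of iterations of EI's solution path algorithm (Theorem 4). All proofs are in the Appendix.

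## 2. How long a cycle lasts

Theorems 1–3 use the following assumption.

**(A)** The design is fixed, $p\ge2$, and no two columns agree up to sign. The response has a density on the space of centered vectors. Almost surely, LAR admits its variables one at a time.

The last condition is automatic if $\mathbf X$ has full column rank, because a tie is then a nontrivial linear condition on $\mathbf X^T\mathbf y$.

Relabel the variables in the order in which LAR admits them, and change signs so that each enters with a positive gradient-correlation. *Signed correlations* are the $R_{j,k}$ after this change. Let the knot $c_j$ be the gradient-correlation of variable $j$ when LAR admits it, with $c_j=0$ if there is no $j$th variable.

Put $R=R_{1,2}$. Let $d\ge2$ be the largest number such that the first $d$ admitted variables have all pairwise correlations equal to $R$. Both $R$ and $d$ depend on $\mathbf y$. Admitted variables are linearly independent, so $\kappa_j=1+(j-1)R>0$ for $j\le d$. Define
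$$
t_1=0,\qquad t_{j+1}=t_j+\frac{j}{\kappa_j}\log\frac{c_j}{c_{j+1}},\quad 1\le j\le d,
\tag{2.1}
$$
with $t_{d+1}=\infty$ if $c_{d+1}=0$. We shall see that $\nu$ times the step at which variable $j$ enters tends to $t_j$.

### 2.1. Failure of a cycle

It is convenient to describe cycling one pair at a time.

**Definition 1.** The pair $\{j,k\}$ *fails* at step $m$ if both variables were selected before step $m$, $k_m\in\{j,k\}$, and the preceding selection from $\{j,k\}$ was also $k_m$. Let $\tau_{j,k}$ be the first such step, and let $T_\nu=\min_{j\ne k}\tau_{j,k}$.

Suppose the active set has $a$ elements throughout a stretch in which no pair fails. Between two selections of one variable, every other active variable must be selected. Hence any $a$ consecutive selections are distinct, and the stretch repeats one ordering of the active set. This is the deterministic cycling of EI, and $T_\nu$ is its lifetime.

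### 2.2. The limiting lifetime

Write $x_+=\max(x,0)$.

**Theorem 1.** *Assume (A). As $\nu\to0$, $(\mathbf y,\nu T_\nu)$ converges in distribution to $(\mathbf y,T)$, where $T\in[0,\infty]$, $T\le t_{d+1}$ and*
$$
P(T>t\mid\mathbf y)=\exp\Big\{-R_+\sum_{j=2}^d(t-t_j)_+\Big\},\qquad 0\le t<t_{d+1}.
\tag{2.2}
$$
*For $2\le j\le d$ with $c_{j+1}>0$, the limiting conditional probability that no pair has failed when variable $j+1$ enters is*
$$
\prod_{i=2}^{j}\Big(\frac{c_{i+1}}{c_i}\Big)^{i(i-1)R_+/\kappa_i}.
\tag{2.3}
$$
*If $c_{d+1}>0$, then for small $\nu$ some pair fails within a bounded number of steps after variable $d+1$ enters.*

**Remark 1.** For fixed $\mathbf y$ and $\nu$ the algorithm is deterministic. The conditional probabilities describe the limit after averaging over any set of responses of positive probability, however small.

**Remark 2.** If no three columns are equicorrelated up to signs, then $d=2$. Given $\mathbf y$, we then have $T=\min(t_2+E,t_3)$, where $E$ is exponential with rate $R_+$ and is infinite when $R\le0$. Thus EI's account of two-cycling is correct in the limit exactly when $R\le0$.

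**Remark 3.** If $\mathbf X$ has full column rank, the proofs also apply to EI's elasticBoost, using the knots of the augmented data. The ridge parameter $\lambda$ divides each correlation by $1+\lambda$. No finite $\lambda$ makes a positive failure rate vanish.

### 2.3. Illustration

Suppose the admitted variables have common correlation $1/2$ and each knot is half the preceding one. By (2.3), the cycle is intact at the third, fourth and fifth entries with limiting probabilities $0.63$, $0.22$ and $0.04$. A smaller $\nu$ lengthens the cycle, but it lengthens each stage in the same proportion.

## 3. Coalescence in equicorrelated settings

### 3.1. Due dates

The *restricted algorithm* uses only variables $1,\dots,d$ and selects the largest $\rho_j$. Lemma 2 in the Appendix shows that it agrees with $L_2$Boosting up to a step $m^*$ with $\nu m^*\to t_{d+1}$.

Let $\beta_1,\dots,\beta_d$ be the least squares coefficients of $\mathbf y$ on these variables. Let $b_j$ be $\beta_j$ minus the current coefficient of variable $j$. Then
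$$
\rho_j=(1-R)b_j+R\sum_{i=1}^d b_i .
\tag{3.1}
$$
So the restricted algorithm selects the largest $b_j$ and lowers it by $\nu\rho_j$. Call $\ell=\max_j b_j$ the *level*.

By (3.1), LAR keeps the active $b_j$ equal and admits variable $j$ when $\ell=\beta_j$. Its path is therefore $b_j=\min(\beta_j,\ell)$, and its largest gradient-correlation is
$$
c(\ell)=(1-R)\ell+R\sum_{i=1}^d\min(\beta_i,\ell).
$$
Here $c(\beta_j)=c_j$ and $c_d=\kappa_d\beta_d$, and we have $\beta_1>\dots>\beta_d>0$. The function $c$ has slope $\kappa_j$ where $j$ variables are active. Define a clock and a *due date* for each variable by
$$
\varphi(\ell)=\int_\ell^{\beta_1}\frac{dx}{c(x)},\qquad u_j=\frac{\varphi(b_j)}{\nu}.
$$
The algorithm always selects the earliest due date. Put $s_j=\varphi(\beta_j)$ and $t(s)=\sum_{j\le d}(s-s_j)_+$. Then
$$
s_{j+1}-s_j=\kappa_j^{-1}\log(c_j/c_{j+1}),\qquad t(s_j)=t_j .
\tag{3.2}
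$$

**Lemma 1.** *Fix $S<\infty$. For small $\nu$, the following hold at every step $m$ of the restricted algorithm with $s=\varphi(\ell)\le S$.*

*(i) $b_i=\min(\beta_i,\ell)+O(\nu)$ for all $i$, and $\nu m=t(s)+O(\nu)$.*

*(ii) Selecting $j$ increases its due date by $\Delta u_j=1+O(\nu)$. Apart from at most $d^2$ exceptional steps,*
$$
\Delta u_j=1+\frac\nu2+\nu R\sum_{i\in\mathcal A\setminus\{j\}}\Big[\frac12-(u_i-u_j)\Big]+O(\nu^2),
\tag{3.3}
$$
*where $\mathcal A$ is the active set, including $j$.*

*The bounds are uniform over compact subsets of $\{\beta_1>\dots>\beta_d>0\}$.*

To first order, each variable is selected once per unit of date, which explains cycling. The correction in (3.3) moves the due dates slowly around the circle $\mathbb R/\mathbb Z$. When $R>0$, nearby due dates attract each other, and a pair fails when its due dates meet.

### 3.2. The limiting partition

Let $a(t)=\#\{j\le d:t_j\le t\}$.

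**Definition 2.** Given $\mathbf y$ with $R>0$, the *additive coalescent with immigration* is the following Markov process of partitions. Variable $j\le d$ arrives as a singleton block at time $t_j$. Any two blocks $B,B'$ merge at rate
$$
R\,\frac{|B|+|B'|}{a(t)}.
$$
Let $\sigma_{j,k}$ be the first time at which $j$ and $k$ lie in one block.

See Aldous and Pitman (1998) for the process without immigration.

**Theorem 2.** *Assume (A) and condition on $R>0$. As $\nu\to0$, jointly with $\mathbf y$,*
$$
\big(\min(\nu\tau_{j,k},t_{d+1})\big)_{j<k\le d}\ \Longrightarrow\ \big(\min(\sigma_{j,k},t_{d+1})\big)_{j<k\le d}.
$$
*Moreover, for almost every such $\mathbf y$ and each $t<t_{d+1}$, there is a constant $C$ with the following property for all small $\nu$. Up to step $t/\nu$, a pair that has failed fails again at least once in every $C$ steps.*

The second assertion rules out repairing the cycle by occasional changes of order. Between the first failure and step $t/\nu$, every stretch of deterministic cycling has bounded length.

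**Remark 4.** In the limit, having failed is a transitive relation. A largest set of variables with no failed pair therefore takes one variable from each block. With $K$ blocks the total merger rate is $R(K-1)$. So at time $t<t_{d+1}$ the size of this set is distributed as
$$
1+\sum_{j\ge2:\ t_j\le t}\xi_j ,
$$
where the $\xi_j$ are independent Bernoulli variables with means $e^{-R(t-t_j)}$.

**Remark 5.** The connection between attracting sticky particles and additive coalescence is due to Bertoin (2002) and Giraud (2005). Lazar and Pemantle (2017) study a related coarsening model. Lemma 5 below is a version of that connection on the circle. The new step is to derive such a particle system from $L_2$Boosting and to identify its collisions with failures of cycling.

## 4. Period doubling and descent lengths

### 4.1. What replaces two-cycling

The first two variables are always equicorrelated, so the next result applies to every design satisfying (A). Define the Thue–Morse words by
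$$
P_0=1,\quad \bar P_0=2,\qquad P_{q+1}=P_q\bar P_q,\quad \bar P_{q+1}=\bar P_qP_q .
$$
*Pattern $q$* is the alternation of $P_q$ and $\bar P_q$, beginning with either word. Patterns $0$, $1$ and $2$ repeat $12$, $1221$ and $12212112$.

**Theorem 3.** *Assume (A), condition on $R>0$, and fix $Q$. Consider the algorithm restricted to variables 1 and 2, which $L_2$Boosting follows up to a step $m^*$ with $\nu m^*\to t_3$. With probability tending to one as $\nu\to0$, there are steps $L_1+1=m_0\le m_1\le\dots\le m_Q$ such that steps $m_q\le m<m_{q+1}$ follow pattern $q$ for each $q<Q$. Jointly with $\mathbf y$, the durations*
$$
\nu(m_1-m_0),\ \dots,\ \nu(m_Q-m_{Q-1})
$$
*converge in distribution to variables that, given $\mathbf y$, are independent and exponential with rate $R$.*

Thus the period doubles at the points of a Poisson process of rate $R$.

**Remark 6.** Let $\pi_q$ be the fraction of steps in pattern $q$ that repeat the preceding selection. The substitution $1\mapsto12$, $2\mapsto21$ gives $\pi_{q+1}=(1-\pi_q)/2$, so $\pi_q=[1-(-1/2)^q]/3$. Averaging over a Poisson index, the mean fraction at time $t\in(t_2,t_3)$ is
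$$
\tfrac13\big(1-e^{-3R(t-t_2)/2}\big).
$$

### 4.2. A lower bound for the solution path algorithm

Algorithm 3 of EI uses one iteration per descent. In their diabetes example, the later descents that were longer than one step generally had two steps. The following bound is nonasymptotic and holds for active sets of any size.

**Theorem 4.** *Suppose no two columns agree up to sign and $\mathbf X^T\mathbf y\ne\mathbf 0$. If $\nu\le(3-\sqrt5)/2$, then $L_r\le2$ for every $r\ge2$. Reproducing $M\ge L_1$ steps therefore takes at least $1+(M-L_1)/2$ iterations. For every larger $\nu<1$, there is a two-column design with $L_2\ge3$ on a nonempty open set of responses.*

The same golden-ratio threshold decides the fourth shot in the duel of Cooper and Dutle (2013).

## 5. Discussion

Under (A), the initial period of cycling ends in one of two ways. A new variable may destroy equicorrelation, and the cycle then breaks within a bounded number of steps. Otherwise, positive correlation draws two due dates together after order $1/\nu$ steps. The second mechanism is a term of order $\nu$ in (3.3). It cannot be seen over a fixed number of steps, but it accumulates over a stage. The convergence of the fitted values to LAR on these stages is unaffected, and Lemmas 1 and 2 prove it without assuming a cycle.

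We have not described the order of selection inside blocks of three or more variables, or the stages after $t_{d+1}$. The limit laws are for a fixed design, and we give no rates of convergence.

## Appendix: Proofs

There are finitely many possible signed lists of the first $d$ LAR variables. We condition on one of positive probability. Then $d$ and $R$ are fixed, and $\boldsymbol\beta=(\beta_1,\dots,\beta_d)$ has a density. Estimates for the restricted algorithm refer to a fixed, arbitrarily large clock horizon $S$. We write $\{x\}$ for the fractional part of a real number $x$.

### A.1. The restricted algorithm

**Proof of Lemma 1.** Suppose that the selected gradient-correlation lay in $(0,2c_1]$ at every earlier step. Then the level has never increased. Each $i\in\mathcal A$ has $\beta_i\ge\ell$ and $0\le\ell-b_i\le2c_1\nu$, while each $i\notin\mathcal A$ has $b_i=\beta_i\le\ell$. By (3.1), the selected variable satisfies
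$$
\rho_j=c(\ell)-R\sum_{i\in\mathcal A\setminus\{j\}}(\ell-b_i)=c(\ell)+O(\nu).
\tag{A.1}
$$
Within the horizon, $c(\ell)$ lies between a positive constant and $c_1$. The induction therefore continues for small $\nu$, which proves the first part of (i).

Since $c$ is Lipschitz,
$$
\Delta u_j=\frac1\nu\int_{\ell-\nu\rho_j}^{\ell}\frac{dx}{c(x)}=1+O(\nu).
$$
The first due date of $j$ is $s_j/\nu$. Hence $j$ has been selected $(s-s_j)_+/\nu+O(1)$ times by clock time $s$, which completes (i).

Call the step *exceptional* if $\beta_l\in(\ell-\nu\rho_j,\ell]$ for some $l\notin\mathcal A$. This happens at most once for each $(j,l)$. At any other step, $c$ has slope $\kappa_{|\mathcal A|}$ on the interval of integration, so
$$
\Delta u_j=\frac{\rho_j}{c(\ell)}+\frac{\nu\kappa_{|\mathcal A|}}2+O(\nu^2).
$$
Substitute (A.1), $\ell-b_i=\nu c(\ell)(u_i-u_j)+O(\nu^2)$ and $\kappa_{|\mathcal A|}=1+(|\mathcal A|-1)R$. This gives (3.3). ∎

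**Lemma 2.** *$L_2$Boosting agrees with the restricted algorithm before a step $m^*\le\infty$ with $\nu m^*\to t_{d+1}$. If $c_{d+1}>0$ and $\nu$ is small, step $m^*$ is the first selection of variable $d+1$.*

**Proof.** Continue the path $b_j=\min(\beta_j,\ell)$ over all $\ell\in(0,\beta_1]$, and parameterize it by $t=t(\varphi(\ell))$. It is the LAR path until $t_{d+1}$. On compact subsets of $[0,t_{d+1})$, the quantities $|\rho_l|$ for $l>d$ and $-\rho_l$ for $l\le d$ stay below $c(\ell)$ by a positive margin.

If $c_{d+1}>0$, the same holds near $t_{d+1}$, except for $\rho_{d+1}$. On the last segment, $\rho_{d+1}-c(\ell)$ is affine in $\ell$. It is negative at $t_d$ and zero at $t_{d+1}$, so it is positive afterwards. By Lemma 1(i), the restricted algorithm stays within $O(\nu)$ of this path. Both claims follow. ∎

Neither lemma uses the maximality of $d$, so both also hold with $d$ replaced by 2.

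### A.2. Pairs with nearby due dates

The *date* of a selection is the due date of the selected variable just before the step. Given one selection of $j$ and one of $k$, match their later selections in order. Call the matched selections *couples*. Let $D_r$ be the date of $k$ minus the date of $j$ in couple $r$, for $r\ge0$.

**Lemma 3.** *(i) If $\{j,k\}$ fails at a selection of $j$, the next selection of $k$ has a date within $O(\nu)$ of it.*

*(ii) Suppose $R>0$ and $|D_0|\le1/(4d)$. Then $|D_r|\le|D_0|+O(\nu)$ throughout the horizon, and the pair fails within $O(1+|D_0|/\nu)$ steps after couple $0$.*

**Proof.** (i) Let $u<u'$ be the dates of the two successive selections of $j$. The last selection of $k$ had date at most $u$, and its next has date at least $u'$. Both variables have spacing $1+O(\nu)$, which gives the claim.

(ii) By Lemma 1, $|D_{r+1}-D_r|\le C\nu$ for some $C$. Consider a couple with $|D_r|\le1/(2d)$ and no exceptional step. By symmetry, suppose that $j$ comes first. Both steps have the same active set, since otherwise the step of $j$ would be exceptional.

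Compare the sums in (3.3) at the two steps. The term for $k$ at the step of $j$, and the term for $j$ at the step of $k$, are respectively
$$
\tfrac12-D_r\qquad\text{and}\qquad D_r-\tfrac12+O(\nu).
\tag{A.2}
$$
The due date of a third variable cannot decrease. Its term at the step of $k$ therefore exceeds its term at the step of $j$ by at most $D_r$. Consequently
$$
D_{r+1}-D_r\le\nu R\,(|\mathcal A|D_r-1)+O(\nu^2)\le-\nu R/3 .
$$
So either $|D_{r+1}|\le|D_r|-\nu R/3$, or the next couple has the opposite order and $|D_{r+1}|\le C\nu$.

At most $d^2$ couples contain an exceptional step, and each adds at most $C\nu$ to $|D_r|$. By induction, $|D_r|\le\max(|D_0|,C\nu)+d^2C\nu$, which is below $1/(2d)$ for small $\nu$. The order must also reverse within $O(1+|D_0|/\nu)$ couples. A reversal produces $j,k,k,j$ or $k,j,j,k$, which is a failure. There are $O(1)$ steps between successive couples. ∎

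### A.3. Sticky particles

Put $\psi(x)=\frac12-\{x\}$ for $x\notin\mathbb Z$, and $\psi(x)=0$ for $x\in\mathbb Z$. Consider particles on $\mathbb R/\mathbb Z$. Particle $j$ is born at clock time $s_j$ at a position $U_j$, and then moves according to
$$
\frac{dz_j}{ds}=\frac12+R\sum_{i:\ s_i\le s}\psi(z_i-z_j).
\tag{A.3}
$$
Particles that meet remain together as a cluster. Between the finitely many births and meetings, (A.3) is a linear system, so the motion is uniquely determined.

Suppose $a$ particles have been born. Let $g$ be the gap from a cluster $B$ to the next cluster $B'$ around the circle. Each particle in $B\cup B'$ contributes $R(g-\frac12)$ to $dg/ds$, and every other particle contributes $Rg$. Hence
$$
\frac{dg}{ds}=R\Big(ag-\frac{|B|+|B'|}{2}\Big).
\tag{A.4}
$$
If $R\le0$, a gap between singletons cannot decrease while $g\le1/a$. In that case there are no meetings unless a particle is born at an occupied position.

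**Lemma 4.** *Let $\nu\to0$ along a sequence. Suppose that $\boldsymbol\beta$ converges in $\{\beta_1>\dots>\beta_d>0\}$, and that $s_j/\nu\to U_j$ modulo one for each $j$. Suppose that no particle of the limiting system is born at an occupied position. Then, in the restricted algorithm, the clock time of the first failure of $\{j,k\}$ converges in $[0,\infty]$ to the meeting time of particles $j$ and $k$.*

**Proof.** Let $u_j^0<u_j^1<\cdots$ be the dates of the selections of $j$. Define
$$
z_j^\nu(\nu u_j^r)=u_j^r-r-\lfloor u_j^0\rfloor .
$$
Interpolate linearly, and keep the function constant before $s_j$. By Lemma 1 these functions are uniformly Lipschitz on $[0,S]$. Let $z$ be a uniform subsequential limit. At a selection of $j$ at clock time $s$, each other active $i$ satisfies
$$
0\le u_i-u_j\le1+O(\nu),\qquad u_i-u_j\equiv z_i(s)-z_j(s)+o(1)\pmod 1 .
\tag{A.5}
$$

By Lemma 3(i), any limit $s$ of failure times of $\{j,k\}$ has $s\ge\max(s_j,s_k)$ and $z_j(s)-z_k(s)\in\mathbb Z$. Conversely, suppose these two conditions hold and $R>0$. By (A.5), there is a couple near clock time $s$ with $D_0=o(1)$. Lemma 3(ii) then gives a failure at time $s+o(1)$. It also shows that $z_j-z_k$ remains an integer afterwards.

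It remains to verify (A.3). Take a closed interval containing no birth or new meeting of $z$, and a cluster $B$ on that interval. Sum $\Delta u_j-1$ over the selections of all $j\in B$ in the interval, using (3.3).

The terms with $i\in B$ cancel within couples, by (A.2), up to $O(\nu^2)$ per couple. Together with the unmatched terms at the endpoints, they contribute $O(\nu)$. For $i\notin B$, (A.5) shows that the bracket in (3.3) is $\psi(z_i-z_j)+o(1)$ uniformly. Selections of $j$ are $\nu(1+O(\nu))$ apart in clock time, so these terms form Riemann sums. Dividing by $|B|$ gives the integrated form of (A.3).

For $R\le0$, this calculation with singletons applies up to the first meeting, and (A.4) shows that there is none. In both cases every subsequential limit is the particle system, and the first failure times converge as claimed. ∎

**Lemma 5.** *Let $R>0$, let $U_1=0$, and let $U_2,\dots,U_d$ be independent and uniform. Then the clusters form a Markov process of partitions in which $B$ and $B'$ merge at rate $R(|B|+|B'|)$ per unit of clock time.*

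**Proof.** We maintain the following property. Given the history of the partition, the positions of the $K$ clusters are, up to rotation, independent and uniform. Equivalently, their cyclic order is uniform, and their gap vector $\mathbf g$ is independently uniform on the simplex. A birth preserves this property.

Let $K\ge2$, and let the cluster sizes in cyclic order be $n_1,\dots,n_K$, with total $a$ and $n_{K+1}=n_1$. The point $g_i^*=(n_i+n_{i+1})/(2a)$ lies inside the simplex. By (A.4), after a further time $s$ with no birth or meeting,
$$
\mathbf g(s)-\mathbf g^*=e^{Ras}(\mathbf g(0)-\mathbf g^*).
$$
Split the simplex into the cones with apex $\mathbf g^*$ over the faces $\{g_i=0\}$. Cone $i$ has probability $g_i^*$. Within it, $\mathbf g(0)=\mathbf g^*+\zeta(\mathbf v-\mathbf g^*)$, where $\mathbf v$ is uniform on the face, $\zeta$ is independent of $\mathbf v$, and $P(\zeta\le x)=x^{K-1}$.

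The exit time is $-\log\zeta/(Ra)$. It is exponential with rate $Ra(K-1)$, whatever the cyclic order, and it is independent of the exit face and the exit point $\mathbf v$. Conditionally on no exit by a given time, the gaps are still uniform.

A given cluster $B'$ immediately follows $B$ with probability $1/(K-1)$. The two therefore merge in this order at rate
$$
\frac1{K-1}\cdot Ra(K-1)\cdot\frac{|B|+|B'|}{2a}=\frac{R(|B|+|B'|)}2 .
$$
Adding the opposite order gives the stated rate. All cyclic orders in which $B'$ immediately follows $B$ have equal weight in this calculation, so the order after the merger is uniform. The remaining gaps are uniform because $\mathbf v$ is. The property is thus preserved. ∎

### A.4. Proofs of Theorems 1 and 2

The knots $(c_1,\dots,c_d)$ are an invertible linear function of $\boldsymbol\beta$. By (3.2), $\mathbf s=(s_2,\dots,s_d)$ therefore has a density. For bounded measurable $h$ and a nonzero integer vector $\mathbf k$, the Riemann–Lebesgue lemma gives
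$$
E\big[h(\mathbf y)\exp(2\pi i\,\mathbf k^T\mathbf s/\nu)\big]\to0 .
$$
Hence $(\mathbf y,\mathbf s/\nu\bmod1)$ converges in distribution to $(\mathbf y,U_2,\dots,U_d)$, where the $U_j$ are independent, uniform and independent of $\mathbf y$. This is the classical method of arbitrary functions; see Engel (1992).

A birth at an occupied position has probability zero. Skorokhod's representation and Lemma 4 now show that the first failure times of the restricted algorithm converge, jointly with $\mathbf y$, to the meeting times. By Lemma 1(i), scaled step numbers are obtained through the time change $t(s)$, whose derivative is the number of active variables.

For $R>0$, this time change turns the process of Lemma 5 into that of Definition 2. Lemma 2 transfers the result to $L_2$Boosting and proves the convergence in Theorem 2. The second assertion of Theorem 2 follows from Lemma 3: each failure supplies a couple with $D_0=O(\nu)$, and so another failure follows within $O(1)$ steps.

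Before the first merger, the total merger rate is $R(a(t)-1)$. For $R\le0$ there are no meetings. So the limiting first failure time of the restricted algorithm has the survival function (2.2) for all $t\ge0$. It has no finite atoms. Substituting (2.1) and using Lemma 2 gives (2.3).

To finish Theorem 1, suppose $c=c_{d+1}>0$, put $a=d+1$, and fix an integer $N$. During the $Na$ steps beginning at $m^*$, the values $\rho_1,\dots,\rho_a$ are $c+o(1)$. All other gradient-correlations are smaller in absolute value by a positive margin. If no pair fails, these steps form $N$ rounds, each selecting every one of the $a$ variables once.

Each step changes each gradient-correlation by at most $\nu(c+o(1))$. Each of the $a$ variables is maximal at some point of the first round and of the last. Hence $|\rho_j-\rho_k|\le2a\nu(c+o(1))$ at both ends of the stretch, for $j,k\le a$. On the other hand, over the stretch $\rho_j-\rho_k$ decreases by
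$$
N\nu\,(c\,\Delta_{j,k}+o(1)),\qquad \Delta_{j,k}=\sum_{i=1}^a(R_{j,i}-R_{k,i}).
$$
This is impossible for small $\nu$ if $N|\Delta_{j,k}|>4a$.

Some $\Delta_{j,k}$ is nonzero. Otherwise $R_{j,d+1}$ would have a common value $R'$ for $j\le d$, with $(d-1)R+R'=dR'$. That gives $R'=R$, contrary to the maximality of $d$. A failure therefore occurs within a bounded number of steps after $m^*$. The limit of $\nu T_\nu$ is thus the restricted limit truncated at $t_{d+1}$. ∎

### A.5. Proof of Theorem 3

Replace $d$ by 2. For $\nu<1/2$, both $b_1$ and $b_2$ remain positive by (3.1). Put
$$
\alpha_\pm=\frac{\nu(1\pm R)}2,\qquad w=\frac{1-\alpha_+}{\alpha_+}\cdot\frac{b_1-b_2}{b_1+b_2}.
$$
The algorithm selects variable 1 if $w>0$ and variable 2 if $w<0$. Ties have probability zero. The selected coordinate decreases by $\alpha_+(b_1+b_2)+\alpha_-|b_1-b_2|$. One step therefore maps $w$ to
$$
f_{\gamma,\theta}(w)=\frac{\gamma w-\operatorname{sgn}w}{1-\theta|w|},\qquad
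\gamma=\frac{1-\alpha_-}{1-\alpha_+},\quad\theta=\frac{\alpha_+\alpha_-}{(1-\alpha_+)^2}.
$$
Here $\gamma=1+R\nu+O(\nu^2)$ and $\theta=O(\nu^2)$.

This family of maps is closed under period doubling. For $\theta=0$, part (i) below is the usual renormalization, used for the duel by Cooper and Dutle (2013) and Shallit (2026). Call a random variable *nearly uniform* if its law tends in total variation to the uniform law on $[0,1]$.

**Lemma 6.** *Let $\gamma=1+\mu\nu+O(\nu^2)$ with $\mu>0$, let $\theta=O(\nu^2)$, and put*
$$
\eta=\frac{\gamma-1}{1-\theta},\qquad\tilde\gamma=\frac{\gamma^2-\theta}{1-\theta},\qquad\tilde\theta=-\theta\eta^2 .
$$
*For small $\nu$, the map $f=f_{\gamma,\theta}$ sends $[-1,1]$ into itself and has the following properties.*

*(i) If $0<|w|\le\eta$, then $f(w)$ and $w$ have opposite signs, and $f(f(w))=\eta f_{\tilde\gamma,\tilde\theta}(w/\eta)$.*

*(ii) Let $|w_0|$ be nearly uniform and $w_{r+1}=f(w_r)$. Let $N$ be the first $r$ for which $w_r$ and $w_{r+1}$ have the same sign. With probability tending to one, $1\le N<\infty$ and $|w_{N-1}|\le\eta$. The law of $(N,|w_{N-1}|/\eta)$ is within $o(1)$ in total variation of the product of the geometric law with success probability $1-1/\gamma$ and the uniform law on $[0,1]$.*

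**Proof.** The map $f$ is odd. On $(0,1]$ it increases from $-1$ to $\eta$, and it vanishes at $1/\gamma$. For small $\nu$ we have $\eta<1/\gamma$. This gives the invariance of $[-1,1]$ and the sign change in (i).

Put $G(v)=(1-\gamma v)/(1-\theta v)$. For $0<w\le\eta$,
$$
f(f(w))=G(G(w))=\frac{(\gamma^2-\theta)w-(\gamma-1)}{1-\theta+\theta(\gamma-1)w}=\eta f_{\tilde\gamma,\tilde\theta}(w/\eta),
$$
which proves (i).

The sign changes precisely when $|w_r|<1/\gamma$, and then $|w_{r+1}|=G(|w_r|)$. The map $G$ is a decreasing bijection from $[0,1/\gamma]$ to $[0,1]$. Its inverse satisfies
$$
H(v)=\frac{1-v}{\gamma-\theta v},\qquad |H'(v)|=\gamma^{-1}(1+O(\nu^2)).
$$
Let $J=H((1/\gamma,1])=[0,\eta/\tilde\gamma)$. For $r\ge1$, we have $N=r$ exactly when $|w_0|=H^{r-1}(v)$ for some $v\in J$, apart from endpoints. In that case $v=|w_{r-1}|$.

If $|w_0|$ is uniform, the joint density of $(N,|w_{N-1}|)$ at $(r,v)$ is thus
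$$
|(H^{r-1})'(v)|=\gamma^{-(r-1)}e^{O(r\nu^2)},\qquad v\in J.
$$
The length of $J$ is $(1-1/\gamma)(1+O(\nu))$. Uniformly for $r\le\nu^{-3/2}$, this density is therefore $1+o(1)$ times the product of the geometric probability of $r$ and the uniform density on $J$. The geometric law gives that range probability $1-o(1)$, and $\tilde\gamma\to1$. This proves (ii) for uniform $|w_0|$. It extends to nearly uniform $|w_0|$ because a measurable map cannot increase total variation distance. ∎

We next check the initial condition. During the first descent, $b_1-b_2=\rho_1-c_2$, and each step multiplies $\rho_1$ by $1-\nu$. Put
$$
W=\frac{\log(c_1/c_2)}{-\log(1-\nu)},\qquad V=1-\{W\},\qquad\omega=1-(1-\nu)^V .
$$
Then $L_1=\lfloor W\rfloor+1$, in agreement with Theorem 2 of EI. After that descent $b_1-b_2=-c_2\omega$. Since $c_2=(1+R)\beta_2$,
$$
|w_0|=\frac{1-\alpha_+}{\alpha_+}\cdot\frac{(1+R)\omega}{2-(1+R)\omega}.
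$$
As a function of $V$, this maps $(0,1]$ onto itself with derivative $1+O(\nu)$.

The variable $\{W\}$ is nearly uniform. This is immediate when the density of $\log(c_1/c_2)$ is a step function, and it follows in general by approximation in $L_1$. Hence $|w_0|$ is nearly uniform.

Now apply Lemma 6 repeatedly, each time restarting from $w_{N-1}/\eta$ with the parameters $(\tilde\gamma,\tilde\theta)$. Since $\tilde\gamma=1+2\mu\nu+O(\nu^2)$, application number $q=0,1,\dots$ has $\mu=2^qR$. By part (i) and the invariance of $[-1,1]$, one iterate of the corresponding map represents the word $P_q$ or $\bar P_q$, according to the sign of its argument.

Let $N_q$ be the value of $N$ in application $q$, and set $m_{q+1}=m_q+2^q(N_q-1)$. The steps $m_q\le m<m_{q+1}$ then follow pattern $q$. By part (ii), the variables $\nu N_q$, $q<Q$, converge jointly to independent exponentials with rates $2^qR$. The scaled durations therefore converge to independent exponentials with rate $R$.

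The same argument applies after conditioning $\mathbf y$ on any further event of positive probability, and gives the same limit. This proves the joint convergence with $\mathbf y$. Lemma 2 gives the statement about $m^*$. ∎

### A.6. Proof of Theorem 4

Suppose a step along $j$ is followed by two steps along $k\ne j$. The selected gradient-correlation is never zero, because each step leaves a fraction $1-\nu$ of it. Rescale and change signs so that $\rho_j=1$ before the step along $j$, and $\rho_k=v>0$ after it. Write $R=R_{j,k}<1$. Since $|\rho_k|\le1$ before that step, $v\le1-\nu R$.

After the two steps along $k$, we have $\rho_k=(1-\nu)^2v>0$ and
$$
\rho_k-\rho_j=v\,[1-\nu(2-\nu)(1-R)]-(1-\nu).
$$
This is negative if the bracket is nonpositive. Otherwise it is at most its value at $v=1-\nu R$, which is
$$
\nu(1-R)\,[1-(2-\nu)(1-\nu R)].
\tag{A.6}
$$
If $\nu\le(3-\sqrt5)/2$, then $(2-\nu)(1-\nu R)>(2-\nu)(1-\nu)\ge1$. So $\rho_j>\rho_k>0$, and a third step along $k$ is impossible.

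If $\nu>(3-\sqrt5)/2$, take $p=2$ and $R<1$ so close to one that (A.6) is positive. Start from $(\rho_1,\rho_2)=(1,1)$ and take one step along variable 1. The difference $\rho_2-\rho_1$ decreases with each step along variable 2, but it is still positive after two of them. For $R$ close to one, both gradient-correlations also remain positive. Variable 2 is thus selected at least three times in succession. These inequalities are strict, so they persist for all nearby starting values with $\rho_1>\rho_2$. ∎

## References

Aldous, D. and Pitman, J. (1998). The standard additive coalescent. *Ann. Probab.* **26** 1703–1726.

Bertoin, J. (2002). Self-attracting Poisson clouds in an expanding universe. *Comm. Math. Phys.* **232** 59–81.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* **34** 559–583.

Cooper, J. and Dutle, A. (2013). Greedy Galois games. *Amer. Math. Monthly* **120** 441–451.

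Davis, G., Mallat, S. and Avellaneda, M. (1997). Adaptive greedy approximations. *Constr. Approx.* **13** 57–98.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* **32** 407–499.

Ehrlinger, J. (2011). Regularization: Stagewise regression and bagging. Ph.D. thesis, Case Western Reserve Univ.

Ehrlinger, J. and Ishwaran, H. (2012). Characterizing $L_2$Boosting. *Ann. Statist.* **40** 1074–1101.

Engel, E. (1992). *A Road to Randomness in Physical Systems.* Lecture Notes in Statistics **71**. Springer.

Freund, R. M., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* **45** 2328–2364.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Ann. Statist.* **29** 1189–1232.

Giraud, C. (2005). Gravitational clustering and additive coalescence. *Stochastic Process. Appl.* **115** 1302–1322.

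Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward stagewise regression and the monotone lasso. *Electron. J. Stat.* **1** 1–29.

Khovanova, T. and Madhavarapu, T. (2026). Fair duels after a false start. arXiv:2610.00880.

Lazar, E. A. and Pemantle, R. (2017). Coarsening in one dimension: Invariant and asymptotic states. *Israel J. Math.* **221** 59–84.

Rudin, C., Daubechies, I. and Schapire, R. E. (2004). The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *J. Mach. Learn. Res.* **5** 1557–1595.

Shallit, J. (2026). The speed of convergence in the Cooper–Dutle dueling game. arXiv:2605.00194.

Wang, E. Y. (2026). Resolving AdaBoost cycling with LLMs: A computer-assisted counterexample. arXiv:2604.07055.
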